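\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pv}{\mathbb{P}_1}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mR}{\mathcal{R}}

\title{\bf Oracle Inequality for Covariate-dependent Stacking\\ via Second Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives an elementary proof of the oracle inequality of Wakayama and Sugasawa for covariate-dependent stacking (CDST). The original proof discretizes the loss class and applies a maximal inequality of Bernstein type. We observe instead that the loss is quadratic in the stacking parameter, so the losses themselves span a finite-dimensional space. The Cauchy--Schwarz inequality and the variance of a sample mean then suffice. The resulting bound holds for every sample size, has leading constant one and no logarithmic factor, and needs neither Lipschitz continuity nor exponential moments. A small change gives a remainder of order $1/n$ with any leading constant above one. We also show that the bound on predictive risk can fail if the CDST weights are replaced by arbitrary Lipschitz weights.
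\end{abstract}

\noindent{\bf Key words}: Cross-validation; Finite-dimensional loss class; Oracle inequality; Second moment; Stacking

\section{Introduction}

Stacking combines several fitted predictors with weights chosen on held-out data \citep{wolpert,breiman}. When different predictors work well in different regions, it is natural to let the weights vary with the input \citep{sill}. \citet{ws}, hereafter WS, do so through a basis expansion and call the method covariate-dependent stacking (CDST). Flexible weights might overfit the validation data, and the main theorem of WS limits this effect by comparing the selected predictor with the best one in the class.

One line of work on such comparisons starts from finitely many candidates. \citet{vdv} proved oracle inequalities for cross-validation from maximal inequalities of Bernstein type. \citet{super} applied them to stacking by discretizing the weights, and \citet{hasson} treated finite-dimensional families through covering numbers. The proof of WS belongs to this line. It uses a net of the loss class, an estimate of the size of that net, Bernstein pairs for the squared loss, and a penalized maximal inequality of \citet{vdv}.

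A second line uses the linear structure of the predictors. The squared loss is split into a linear and a quadratic term, and the quadratic term receives a separate tool, such as symmetrization and contraction \citep[see][Section~2.2]{kolt} or a small-ball condition \citep{lm}.

We use the linear structure of the \emph{losses}. If the weights have $p$ parameters, all the losses lie in a space of dimension at most $(p+1)^2$, and one orthonormal expansion in that space controls both terms together. The complete proof takes less than a page. It involves no net, symmetrization, contraction or concentration inequality, and it invokes no result of WS.

The individual ingredients are known. The orthonormal-basis estimate appears in \citet[Section~2.5, Example~1]{kolt}, which is the closest antecedent of our proof, and \citet{lm} use a second-moment bound of the same kind for the linear term. The quadratic dependence of the risk on aggregation weights was exploited by \citet{jn}. Bounding the second moment of the excess loss by its mean is also standard \citep[e.g.,][]{ac}. Our contribution is to show that these facts, each derived below, already give the whole theorem.

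Section~\ref{sec:method} recalls CDST and records the dimension count. Section~\ref{sec:theory} states the theorem of WS and a sharper form of it, and Section~\ref{sec:conclusion} comments on the scope of the argument. Appendix~A contains two complements, and Appendix~B contains the proofs.

\section{Methodology}\label{sec:method}

\subsection{Review: Covariate-dependent Stacking}

Let $\hat f_1,\ldots,\hat f_J:\R^d\to\R$ be base predictors, and let $E=(E_1,\ldots,E_M)^\top$ be a vector of basis functions on $\R^d$. The CDST predictor of WS (Section~2.2) is
\begin{equation}\label{eq:cdst}
g_\Theta(x)=\sum_{j=1}^J w_{j,\Theta}(x)\hat f_j(x),\qquad
w_{j,\Theta}(x)=\mu_j+E(x)^\top\gamma_j .
\end{equation}
Here $\Theta\in\R^p$ collects the $\gamma_j$ and $\mu_j$, so $p=JM+J$. It is chosen by cross-validation with a penalty $Q_\lambda(\Theta)\ge0$, for example $\sum_j\lambda_j\gamma_j^\top\gamma_j$.

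\subsection{Linear Span of the Losses}

Given a regression function $g_0$, the centered loss of a predictor $g$ is
\[
\ell_g(x,y)=L(g(x),y)=\{y-g(x)\}^2-\{y-g_0(x)\}^2 .
\]
Write $g_\Theta=\sum_{k=1}^p\Theta_k\varphi_k$, where $\varphi_1,\ldots,\varphi_p$ list the functions $E_m\hat f_j$ and $\hat f_j$. Then
\begin{equation}\label{eq:span}
\ell_{g_\Theta}(x,y)=\sum_{k,l=1}^p\Theta_k\Theta_l\,\varphi_k(x)\varphi_l(x)
-2\sum_{k=1}^p\Theta_k\,y\varphi_k(x)+\{2yg_0(x)-g_0(x)^2\}.
\end{equation}
Every loss is therefore a linear combination of the same $p^2+p+1\le(p+1)^2$ functions. This is the only property of \eqref{eq:cdst} that we use.

\section{Theoretical Validation}\label{sec:theory}

\subsection{Setting}

We work in the setting of WS. The observations $(X_i,Y_i)$, $i=1,\ldots,n$, are independent with common law $P$ on $S\subset\R^d\times\R$, and
\[
Y=g_0(X)+\varepsilon,\qquad \E_P[\varepsilon\mid X]=0 .
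\]
A random vector $I\in\{0,1\}^n$, independent of the data, divides the sample into a training set $\mD_0$ and a validation set $\mD_1$ of size $n_1=cn$, where $0<c<1$. We write $\E_I$ for the average over the split alone, and $\E$ for the expectation over both the sample and the split. For a function $\ell$ on $S$, possibly data-dependent, put
\[
P\ell=\int\ell\,\mathrm dP,\qquad
\Pv\ell=\frac1{n_1}\sum_{(X_i,Y_i)\in\mD_1}\ell(X_i,Y_i).
\]

Let $\mG$ be a countable family of predictors \eqref{eq:cdst} with common base predictors and basis functions. These functions, and the parameter $\Theta$ of each candidate, may be fixed or may depend measurably on $\mD_0$. The stacking predictor $\hat g$ is a measurable minimizer over $\mG$ of
\[
\mR(g_\Theta)=\E_I\Bigl[\Pv\ell_{g_\Theta}+\frac{Q_\lambda(\Theta)}n\Bigr].
\]
The oracle $g^*=g_{\Theta^*}$ minimizes the same criterion with $P$ in place of $\Pv$. As in WS, both minimizers are taken to exist.

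\begin{remark}[Two readings of the risk]
The August 2024 version of WS states the theorem for the \emph{predictive risk} $P\ell_g$. The revised version writes $\E_{\mD_1\sim P^{\otimes n_1}}[\Pv\ell_g]$ instead. If $\mD_1$ in this expression is a fresh sample, it is again the predictive risk, which is the quantity treated in their appendix. If $\mD_1$ is the sample used to select $\hat g$, it is the mean of the \emph{validation risk} $\Pv\ell_g$. We prove the theorem under both readings. We display the expectation over the sample, which WS leave implicit; Remark~\ref{rem:as} shows that it can also be omitted.
\end{remark}

\subsection{Oracle Inequality}

The result to be proved is the following. The notation $A_n\lesssim B_n$ means that $A_n$ is at most a constant multiple of $B_n$ for all large $n$.

\begin{theorem}[Theorem~1 of WS]\label{thm:ws}
Assume that $S\subset\R^{d+1}$ is bounded and convex with nonempty interior, that $g_0$ and all $g\in\mG$ are Lipschitz with values in $[-\sqrt B/2,\sqrt B/2]$ for some $B>0$, and that $\E_P[e^{t|\varepsilon|}\mid X]<\infty$ for some $t>0$. Put $K=\|\E_P[e^{t|\varepsilon|}\mid X]\|_\infty$. Then, both for $R(g)=P\ell_g$ and for $R(g)=\Pv\ell_g$,
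\begin{equation}\label{eq:ws}
\E[R(\hat g)]\lesssim\E\Bigl[R(g^*)+\frac{Q_\lambda(\Theta^*)}n\Bigr]
+\frac{\log\bigl(1+n_1^{(d+1)/2}\bigr)}{n_1}\,C(t,B,g_0),
\end{equation}
where, reading $0/0$ as $1$,
\[
C(t,B,g_0)=\max\{t^{-1},1\}\max\{B,1\}
+n_1^{1/2}\,(eB+8t^{-2}K)\sup_{g\in\mG}\frac{P(g-g_0)^2}{P\ell_g}.
\]
\end{theorem}

We prove it in the following stronger form.

\begin{theorem}\label{thm:main}
Assume only that $|g-g_0|\le\sqrt B$ for all $g\in\mG$ and that $\E_P[\varepsilon^2\mid X]\le\sigma^2$. Then, for every $n$,
\begin{align}
\E[\Pv\ell_{\hat g}]&\le\E\Bigl[\Pv\ell_{g^*}+\frac{Q_\lambda(\Theta^*)}n\Bigr],\label{eq:val}\\
\E[P\ell_{\hat g}]&\le\E\Bigl[P\ell_{g^*}+\frac{Q_\lambda(\Theta^*)}n\Bigr]
+\frac{(p+1)(2B+4\sigma^2)}{\sqrt{n_1}} .\label{eq:pred}
\end{align}
\end{theorem}

Because $C(t,B,g_0)$ contains the factor $n_1^{1/2}$, the remainder in \eqref{eq:ws} has order $n_1^{-1/2}\log n_1$. Theorem~\ref{thm:main} replaces the logarithm in \eqref{eq:ws} by the constant $p+1$, and $\lesssim$ by $\le$.

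\begin{remark}[Note on assumptions]
Theorem~\ref{thm:main} places no condition on $S$, on the size of $\Theta$, or on collinearity of the base predictors. The proof does not use the optimality of $g^*$, which may be any data-dependent member of $\mG$. Inequality \eqref{eq:val} holds for arbitrary weight functions. Inequality \eqref{eq:pred} uses the CDST form \eqref{eq:cdst} of the weights, and Proposition~\ref{prop:counter} shows that the predictive reading of Theorem~\ref{thm:ws} is false if this form is simply dropped.
\end{remark}

\section{Concluding Remarks}\label{sec:conclusion}

The oracle inequality for CDST is a second-moment statement about a finite-dimensional space of losses. Working in that space removes both the discretization and the exponential inequalities from the proof, together with the hypotheses introduced for them.

The price is a squared dimension. For bounded responses, the longer route through symmetrization and contraction gives $\sqrt p$ in place of $p+1$, up to constants. This makes no difference to Theorem~\ref{thm:ws}, where $J$ and $M$ are fixed, but it would matter for a growing basis. Our argument also relies on the squared loss, so it does not replace the results for general losses in the appendix of WS.

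\section*{Appendix A: Discussion on the Rate and the Weight Class}

Neither result in this appendix is needed for Theorems~\ref{thm:ws} and~\ref{thm:main}. The first shows that, since \eqref{eq:ws} allows a constant in front of the oracle term, its remainder can be reduced to order $1/n_1$.

\begin{theorem}[Fast rate]\label{thm:fast}
Under the assumptions of Theorem~\ref{thm:main}, for every $\alpha>0$,
\[
\E[P\ell_{\hat g}]\le(1+2\alpha)\,\E\Bigl[P\ell_{g^*}+\frac{Q_\lambda(\Theta^*)}n\Bigr]
+\frac{(1+\alpha)^2}{2\alpha}\,\frac{(p+1)^2(B+4\sigma^2)}{n_1}.
\]
\end{theorem}

The second concerns the weights. The proof of WS states that the loss class has uniform covering numbers of order $\delta^{-d-1}$ at scale $\delta$, which might suggest that boundedness and Lipschitz continuity are enough for the theorem. They are not, even with a common Lipschitz constant.

\begin{proposition}[Arbitrary Lipschitz weights]\label{prop:counter}
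Let $d\ge5$, and allow weights that are not of the form \eqref{eq:cdst}. There are a law $P$ and a countable class $\mG$ of $1$-Lipschitz predictors, neither depending on $n$, that satisfy the other assumptions of Theorem~\ref{thm:ws} and have the following property. With $Q_\lambda=0$ and a uniformly random split, $P\ell_{g^*}=0$, whereas every minimizer $\hat g$ satisfies $\E[P\ell_{\hat g}]\gtrsim n^{-2/d}$. In particular, \eqref{eq:ws} fails for $R(g)=P\ell_g$.
\end{proposition}

\section*{Appendix B: Proofs}

\subsection*{B.1 The Oracle Inequality}

\begin{proof}[Proof of Theorem~\ref{thm:ws}]
With $h=g-g_0$ we have $|h|\le\sqrt B$ and $\ell_g=h^2-2\varepsilon h$. Hence $P\ell_g=Ph^2$, and the supremum in $C(t,B,g_0)$ equals one. Since $\varepsilon^2\le2t^{-2}e^{t|\varepsilon|}$, Theorem~\ref{thm:main} applies with $\sigma^2=2t^{-2}K$, which is finite because $S$ and $g_0$ are bounded. For this choice,
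\[
\frac{2B+4\sigma^2}{\sqrt{n_1}}\le\frac{eB+8t^{-2}K}{\sqrt{n_1}}\le\frac{C(t,B,g_0)}{n_1}.
\]
As $p+1\le\log(1+n_1^{(d+1)/2})$ for large $n$, \eqref{eq:val} and \eqref{eq:pred} give both readings of \eqref{eq:ws} with constant one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\mR(\hat g)\le\mR(g^*)$ and $Q_\lambda\ge0$,
\begin{equation}\label{eq:basic}
\E_I[\Pv\ell_{\hat g}]\le\E_I\Bigl[\Pv\ell_{g^*}+\frac{Q_\lambda(\Theta^*)}n\Bigr].
\end{equation}
Taking expectations gives \eqref{eq:val}. Let $\Delta=\sup_{g\in\mG}|(\Pv-P)\ell_g|$, which is measurable because $\mG$ is countable. Replacing $\Pv$ by $P$ on each side of \eqref{eq:basic} gives
\begin{equation}\label{eq:path}
\E_I[P\ell_{\hat g}]\le\E_I\Bigl[P\ell_{g^*}+\frac{Q_\lambda(\Theta^*)}n\Bigr]+2\,\E_I[\Delta].
\end{equation}

To bound $\Delta$, condition on $(I,\mD_0)$. The functions $\ell_g$, $g\in\mG$, are then fixed, and $\mD_1$ consists of $n_1$ independent draws from $P$. Write $\ell_g=h^2-2\varepsilon h$ with $h=g-g_0$. Since $\E_P[\varepsilon\mid X]=0$ and $h^2\le B$,
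\begin{equation}\label{eq:moment}
P\ell_g^2=Ph^4+4P(\varepsilon^2h^2)\le(B+4\sigma^2)\,Ph^2\le(B+2\sigma^2)^2 .
\end{equation}
By \eqref{eq:span}, the span of the $\ell_g$ in $L^2(P)$ has an orthonormal basis $u_1,\ldots,u_r$ with $r\le(p+1)^2$. If $\ell_g=\sum_ka_ku_k$, then $\sum_ka_k^2=P\ell_g^2$. Thus, almost surely for all $g$ in the countable class $\mG$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
|(\Pv-P)\ell_g|\le(P\ell_g^2)^{1/2}Z,\qquad
Z=\Bigl(\sum_{k=1}^r\{(\Pv-P)u_k\}^2\Bigr)^{1/2}.
\end{equation}
Each $\Pv u_k$ is a sample mean with variance at most $Pu_k^2/n_1=1/n_1$, so
\begin{equation}\label{eq:z}
\E[Z^2\mid I,\mD_0]\le\frac{(p+1)^2}{n_1}.
\end{equation}
Together, \eqref{eq:moment}--\eqref{eq:z} give
\[
\E[\Delta\mid I,\mD_0]\le\rho:=\frac{(p+1)(B+2\sigma^2)}{\sqrt{n_1}} .
\]
Hence $\E[\Delta]\le\rho$, and taking expectations in \eqref{eq:path} proves \eqref{eq:pred}.
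\end{proof}

\subsection*{B.2 Complements}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Put $v=B+4\sigma^2$ and $\beta=\alpha/(1+\alpha)$. By \eqref{eq:moment}, \eqref{eq:cs} and $Ph^2=P\ell_g$,
\[
|(\Pv-P)\ell_g|\le(v\,P\ell_g)^{1/2}Z\le\beta\,P\ell_g+\frac{vZ^2}{4\beta}\qquad(g\in\mG).
\]
Apply this on each side of \eqref{eq:basic}, take expectations and use \eqref{eq:z}:
\[
(1-\beta)\,\E[P\ell_{\hat g}]\le(1+\beta)\,\E\Bigl[P\ell_{g^*}+\frac{Q_\lambda(\Theta^*)}n\Bigr]+\frac{v(p+1)^2}{2\beta n_1}.
\]
Multiplying by $1+\alpha=(1-\beta)^{-1}$ gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
We use the signed bumps familiar from minimax lower bounds \citep[Chapter~2]{tsybakov}. Let $S=[0,1]^d\times[-1,1]$, let $X$ be uniform, and let $Y$ be an independent uniform sign, so that $g_0=0$. For $k\ge1$, divide $[0,1]^d$ into $k^d$ congruent cubes, and let $\psi_k(x)$ be the distance from $x$ to the union of their boundaries. Let $\mG$ consist of $0$ and all functions $s\psi_k$, where $k\ge1$ and $s$ is a sign that is constant on each cube. These are stacked predictors with $J=1$, $\hat f_1=1$ and weight function $g$.

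Each $s\psi_k$ is $1$-Lipschitz and bounded by $1/(2k)$, so we may take $B=1$. There are finitely many of them for each $k$. Hence $\mG$ is countable and compact in the uniform norm, and the criterion
\[
\mR(g)=\frac1n\sum_{i=1}^n\{g(X_i)^2-2Y_ig(X_i)\}
\]
has a minimizer. The oracle is $g^*=0$.

Put $a=P\psi_1$ and $b=P\psi_1^2$, so that $0<b\le a/2$. By scaling, $P\psi_k=a/k$ and $P\psi_k^2=b/k^2$. Since $-\mR(s\psi_k)\le1/k$, we have
\begin{equation}\label{eq:lower}
-\mR(g)\le(P\ell_g/b)^{1/2}\qquad(g\in\mG).
\end{equation}

Now take $k=\lceil(2n)^{1/d}\rceil$. On each cube choose $s$ so that the sum of $Y_is(X_i)\psi_k(X_i)$ over that cube is nonnegative. A point $X_i$ that is alone in its cube then contributes $\psi_k(X_i)$. Given $X_i$, it is alone with probability at least $1-n/k^d\ge1/2$. Therefore
\[
\E[-\mR(\hat g)]\ge\E[-\mR(s\psi_k)]\ge\frac ak-\frac b{k^2}\ge\frac a{2k}.
\]
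By \eqref{eq:lower} and Jensen's inequality, $\E[P\ell_{\hat g}]\ge a^2b/(4k^2)\gtrsim n^{-2/d}$. The right-hand side of \eqref{eq:ws} has order $n^{-1/2}\log n$, which is $o(n^{-2/d})$ for $d\ge5$.
\end{proof}

\begin{remark}[Without averaging over the sample]\label{rem:as}
Theorem~\ref{thm:ws} also holds with $\E_I$ in place of $\E$, almost surely for all large $n$. For the validation risk this is \eqref{eq:basic}. For the predictive risk we use the bounded differences inequality \citep{mcdiarmid}: if a function $F$ of $m$ independent variables changes by at most $\kappa$ when one variable changes, then $\E[e^{s(F-\E F)}]\le e^{s^2m\kappa^2/8}$ for all $s>0$.

Since $S$ is bounded, $|\ell_g|\le H$ for a constant $H$. Given $(I,\mD_0)$, the inequality applies to $\Delta$ with $m=n_1$ and $\kappa=2H/n_1$. By Jensen's inequality,
\[
\E\bigl[e^{s(\E_I[\Delta]-\rho)}\bigr]\le\E\bigl[e^{s(\Delta-\rho)}\bigr]\le e^{s^2H^2/(2n_1)} .
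\]
Markov's inequality shows that $\E_I[\Delta]>\rho+2H(n_1^{-1}\log n)^{1/2}$ has probability at most $n^{-2}$. By the Borel--Cantelli lemma, $\E_I[\Delta]=o(n_1^{-1/2}\log n_1)$ almost surely, and \eqref{eq:path} gives the claim.
\end{remark}

\begin{thebibliography}{99}

\bibitem[Audibert and Catoni(2010)]{ac}
Audibert, J.-Y. and O.~Catoni (2010). Linear regression through PAC-Bayesian truncation. arXiv:1010.0072.

\bibitem[Breiman(1996)]{breiman}
Breiman, L. (1996). Stacked regressions. \emph{Machine Learning} 24, 49--64.

\bibitem[Hasson et~al.(2023)]{hasson}
Hasson, H., D.~C. Maddix, Y.~Wang, G.~Gupta, and Y.~Park (2023). Theoretical guarantees of learning ensembling strategies with applications to time series forecasting. \emph{Proceedings of the 40th International Conference on Machine Learning}, PMLR 202, 12616--12632.

\bibitem[Juditsky and Nemirovski(2000)]{jn}
Juditsky, A. and A.~Nemirovski (2000). Functional aggregation for nonparametric regression. \emph{The Annals of Statistics} 28, 681--712.

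\bibitem[Koltchinskii(2006)]{kolt}
Koltchinskii, V. (2006). Local Rademacher complexities and oracle inequalities in risk minimization. \emph{The Annals of Statistics} 34, 2593--2656.

\bibitem[Lecu\'e and Mendelson(2016)]{lm}
Lecu\'e, G. and S.~Mendelson (2016). Performance of empirical risk minimization in linear aggregation. \emph{Bernoulli} 22, 1520--1534.

\bibitem[McDiarmid(1989)]{mcdiarmid}
McDiarmid, C. (1989). On the method of bounded differences. In \emph{Surveys in Combinatorics, 1989}, 148--188. Cambridge University Press.

\bibitem[Sill et~al.(2009)]{sill}
Sill, J., G.~Tak\'acs, L.~Mackey, and D.~Lin (2009). Feature-weighted linear stacking. arXiv:0911.0460.

\bibitem[Tsybakov(2009)]{tsybakov}
Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[van~der Laan et~al.(2007)]{super}
van~der Laan, M.~J., E.~C. Polley, and A.~E. Hubbard (2007). Super learner. \emph{Statistical Applications in Genetics and Molecular Biology} 6, Article 25.

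\bibitem[van~der Vaart et~al.(2006)]{vdv}
van~der Vaart, A.~W., S.~Dudoit, and M.~J. van~der Laan (2006). Oracle inequalities for multi-fold cross validation. \emph{Statistics \& Decisions} 24, 351--371.

\bibitem[Wakayama and Sugasawa(2024)]{ws}
Wakayama, T. and S.~Sugasawa (2024). Ensemble prediction via covariate-dependent stacking. arXiv:2408.09755.

\bibitem[Wolpert(1992)]{wolpert}
Wolpert, D.~H. (1992). Stacked generalization. \emph{Neural Networks} 5, 241--259.

\end{thebibliography}

\end{document}
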